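\documentclass[12pt]{article}
\usepackage[top=1in, bottom=1in, left=1.1in, right=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\providecommand{\keywords}[1]{\textbf{\textit{Key words:}} #1}
\def\mis{{\rm mis}}
\def\obs{{\rm obs}}
\def\pr{{\rm pr}}
\def\MI{{\rm MI}}
\def\Pw{\mathbb{P}_w}
\def\td{\theta^\dagger}
\def\tor{\theta^{\rm or}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Model-averaged multiple imputation under complex sampling: high-dimensional oracle theory and valid variance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goh and Kim combined multiple imputation with Bayesian model averaging under informative sampling and gave an oracle theorem in fixed dimension. We prove an oracle theorem for generalized linear models with $p$ covariates, $s$ of them active, when $s\log p=o(n)$, $s=o(\sqrt n)$ and the active coefficients may be as small as a multiple of $\{\log(np)/n\}^{1/2}$. The theorem concerns the actual output of a data augmentation sampler that can be started at zero, fits polynomially many models and needs $O(\log n)$ iterations. We find the exact limit law for any number of imputations, and show that it also governs the original sampler in smooth parametric models. It follows that Rubin's variance estimator is inconsistent in general, contrary to an earlier claim. We give a necessary and sufficient condition for its consistency, a sharp bound on the underestimation, and a corrected estimator with asymptotically exact coverage.
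\end{abstract}

\keywords{Bayesian model averaging, Data augmentation, Informative sampling, Item nonresponse, Sparsity.}

\section{Introduction}\label{sec:1}
Multiple imputation \citep{Rubin:1987} is a standard treatment of item nonresponse in surveys. Under an informative design the likelihood of the sample is unavailable, and \citet{KY:2017} replaced it, inside a data augmentation algorithm, by the sampling distribution of the maximum pseudo likelihood estimator. \citet{GK:2018} added a step that draws the model. Their Theorem 2 states that the true model is drawn with probability tending to one. Their main result, Theorem 3, identifies the pooled estimator and Rubin's variance estimator with a posterior mean and variance under the true model, and they deduce that the usual confidence intervals are valid. The dimension and the true parameter are fixed in this theory. The sampler is assumed to have converged to a joint posterior distribution, although its steps need not be the conditionals of any joint distribution.

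Later work does not remove these restrictions. \citet{ADH:2026} prove an oracle theorem for linear regression imputation after variable selection, with fixed dimension and a non-informative design, and leave informative designs open. \citet{JT:2023} study inference after selection in survey-weighted generalized linear models of growing dimension, without imputation. Outside survey sampling, \citet{Wang:2015}, \citet{Liang:2018} and \citet{ZL:2026} analyze high-dimensional iterations for more general missing data problems, using either a good starting value or a contraction hypothesis. The last of these treats Rubin's rules, with $p=O(n^c)$ and $c<1$. Biases of Rubin's variance estimator for other imputation schemes are known from \citet{Meng:1994}, \citet{RW:2000} and \citet{Kim:2006}.

In this paper, we strengthen the oracle theorem in three ways. First, with a modified model step, we allow exponentially many covariates, a growing true model and coefficients that shrink at the optimal order. Second, we analyze the sampler itself, from an arbitrary bounded sparse starting value and for any fraction of missing information bounded away from one. Contraction is proved rather than assumed. Third, we determine the repeated-sampling behavior of the output, for the new sampler and for the original one. Rubin's formula does reproduce the variance of the parameter draws, but this is in general not the variance of the estimator. With one parameter and $40\%$ of the responses missing completely at random, the coverage of a nominal $95\%$ interval can approach $80\%$. We show exactly when the formula is right and how to correct it.

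Section \ref{sec:2} fixes the notation and Section \ref{sec:3} describes the method. The theorems are in Section \ref{sec:4}, an example is worked out in Section \ref{sec:5}, and Section \ref{sec:6} discusses limitations. All proofs are in the Appendix.

\section{Basic setup}\label{sec:2}
The finite population consists of independent copies $(x_i,y_i,\delta_i)$, $i=1,\ldots,N$, of $(x,y,\delta)$. Given $x$, the response $y$ has density $f(y\mid x;\td)$ with $\td\in\mathbb R^p$, and it is independent of the response indicator $\delta$. A sample $A$ is drawn with inclusion probabilities $\pi_i=1/w_i$, which may depend on the whole population, including the responses. The observed data $D_\obs$ are the design information and $(x_i,\delta_i,\delta_iy_i)$ for $i\in A$. All quantities may depend on the nominal sample size $n$. Probabilities refer jointly to the population, the design and the imputations. We write $\Pw h=N^{-1}\sum_{i\in A}w_ih(x_i,y_i,\delta_i)$, so that $E(\Pw h)=Eh$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

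A model is a set $\kappa\subset\{1,\ldots,p\}$, and $\Theta_\kappa$ is the set of vectors that vanish outside $\kappa$. Vectors and matrices indexed by $\kappa$ are padded with zeros when necessary. The true model $\tau$ is the support of $\td$. Put $s=|\tau|\ge1$ and $\beta=\min_{j\in\tau}|\td_j|$.

Let $l_i(\theta)=\log f(y_i\mid x_i;\theta)$. For a complete or completed sample, $\hat\theta_\kappa$ maximizes $\ell(\theta)=\Pw l(\theta)$ over $\Theta_\kappa$. Its sandwich variance estimator \citep{Binder:1983} is
\begin{equation}\label{sand}
\hat V_\kappa=n^{-1}\hat H^{-1}\hat J\hat H^{-1},\qquad \hat H=-\Pw l'',\qquad
\hat J=\frac n{N^2}\sum_{i,j\in A}\Omega_{ij}w_iw_j\,l_i'\,(l_j')^{\top},
\end{equation}
with derivatives taken in the coordinates $\kappa$ and evaluated at $\hat\theta_\kappa$. The usual choice is $\Omega_{ij}=1-\pi_i\pi_j/\pi_{ij}$, where $\pi_{ij}$ is the joint inclusion probability. An estimator that is undefined is set to zero.

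Let $\hat H_\obs$ and $\hat J_\obs$ be $\hat H$ and $\hat J$ with the sums restricted to respondents. With $\mathcal I(x;\theta)$ the Fisher information given $x$, let
$$\hat H_\mis=\Pw\{(1-\delta)\mathcal I(x;\theta)\},\qquad \hat J_\mis=\frac n{N^2}\sum_{i\in A}w_i^2(1-\delta_i)\mathcal I(x_i;\theta).$$
For a given $\theta$, these four matrices can be computed from $D_\obs$.

From the results $(\hat\theta^{(m)},\hat V^{(m)})$ of $M$ completed samples, Rubin's rules give
\begin{equation}\label{rubin}
\hat\theta_\MI=M^{-1}\sum_{m=1}^M\hat\theta^{(m)},\qquad \hat V_\MI=W+(1+M^{-1})B,
\end{equation}
where $W$ is the average of the $\hat V^{(m)}$ and $B$ is the sample covariance matrix of the $\hat\theta^{(m)}$.

\section{Proposed method}\label{sec:3}
Choose a maximal model size $K$, a penalty $a$ and constants $\gamma,\bar v>0$. Start from a model $\kappa_0$ with $|\kappa_0|\le K$ and a value $\theta_0\in\Theta_{\kappa_0}$. Both may depend on $D_\obs$, and $\kappa_0=\emptyset$, $\theta_0=0$ is allowed. For $t=1,\ldots,T$, repeat the following steps.
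\begin{enumerate}
\item[(a)] (Imputation) Draw each missing $y_i$ independently from $f(y\mid x_i;\theta_{t-1})$. Let $\ell_t$, $\hat\theta_\kappa$ and $\hat V_\kappa$ refer to the resulting completed sample.
\item[(b)] (Model sampling) Put $\check\theta=\hat\theta_{\kappa_{t-1}}$ and rank the coordinates of $\check\theta+\gamma^{-1}\nabla\ell_t(\check\theta)$ by absolute value. Let $\mathcal K_t$ be any list of models of size at most $K$ that contains the set of the $k$ largest coordinates for every $0\le k\le\min(K,p)$. Draw $\kappa_t$ from $\mathcal K_t$ with probability proportional to
\begin{equation}\label{weights}
\exp\{n\ell_t(\hat\theta_\kappa)-a|\kappa|\}.
\end{equation}
\item[(c)] (Parameter sampling) Put $\hat\theta_t=\hat\theta_{\kappa_t}$, $\hat V_t=\hat V_{\kappa_t}$ and $\theta_t=\hat\theta_t+\zeta_t$. Here $\zeta_t$ is centered normal, and its covariance is $\hat V_t$ with the eigenvalues capped at $\bar v/n$.
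\end{enumerate}
Run $M$ such chains independently given $D_\obs$. Let $(\kappa^{(m)},\hat\theta^{(m)},\hat V^{(m)})$ be the value of $(\kappa_T,\hat\theta_T,\hat V_T)$ in chain $m$, and pool by \eqref{rubin}.

\begin{remark}
The weights \eqref{weights} combine a survey-weighted BIC \citep{Xu:2013} with a penalty of extended BIC type \citep{CC:2008}. The list $\mathcal K_t$ may contain all models of size at most $K$. The shortest permitted list needs at most $K+2$ fits per iteration. Its construction is borrowed from iterative hard thresholding \citep{BD:2009,Jain:2014}.
\end{remark}

\begin{remark}\label{rem:GK}
By the original sampler we mean the one implemented by \citet[Section 5]{GK:2018}. It has no cap in step (c), and in step (b) it draws from a fixed list with weights
\begin{equation}\label{GK}
\Pi(\kappa)\,\phi(0\mid\tilde\theta_{\bar\kappa},\tilde V_{\bar\kappa\bar\kappa})\,
\Pi(\tilde\theta_\kappa-\tilde V_{\kappa\bar\kappa}\tilde V_{\bar\kappa\bar\kappa}^{-1}\tilde\theta_{\bar\kappa}\mid\kappa).
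\end{equation}
Here $(\tilde\theta,\tilde V)$ is the fit of the full model, $\bar\kappa$ is the complement of $\kappa$, and $\Pi$ denotes prior probabilities and densities. The normal density $\phi$ is replaced by one if $\bar\kappa=\emptyset$. These weights are undefined when $p$ exceeds the sample size.
\end{remark}

To define the corrected variance estimator, associate with matrices $H_\obs,H_\mis,J_\obs,J_\mis$ the quantities
\begin{equation}\label{matrices}
\begin{gathered}
H=H_\obs+H_\mis,\qquad F=H^{-1}H_\mis,\qquad V=H^{-1}(J_\obs+J_\mis)H^{-1},\\
V_\obs=H_\obs^{-1}J_\obs H_\obs^{-1},\qquad
\Sigma=\sum_{j\ge0}F^jH^{-1}(J_\obs+2J_\mis)H^{-1}(F^j)^\top .
\end{gathered}
\end{equation}
The eigenvalues of $F$ are the fractions of missing information. We shall see that $\theta_t$ behaves like an autoregression with coefficient $F$ and stationary variance $\Sigma/n$. Such approximations go back to \citet{WR:1998} and \citet{Nielsen:2000} for independent data in fixed dimension. Evaluate \eqref{matrices} at $\hat H_\obs,\hat H_\mis,\hat J_\obs,\hat J_\mis$, computed in model $\kappa^{(m)}$ at $\hat\theta^{(m)}$, and mark the results by $[m]$. In the spirit of \citet{RW:2000}, set
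\begin{equation}\label{corr}
\hat V_{\rm C}=\frac1{nM}\sum_{m=1}^M\Big\{V_\obs^{[m]}+M^{-1}\big(\Sigma^{[m]}-V^{[m]}\big)\Big\}.
\end{equation}

\section{Main results}\label{sec:4}
Let $L=\log(np)$, and let $C_0$ be an arbitrary fixed constant.

\begin{assumption}\label{A1}
Every population unit has $C_0^{-1}\le nw_i/N\le C_0$. If $E|h|^k\le k!\sigma^2R^{k-2}$ for all $k\ge2$, then for all $z>0$,
$$\pr\big\{|\Pw h-Eh|>C_0\big(\sigma\sqrt{z/n}+Rz/n\big)\big\}\le C_0e^{-z}.$$
\end{assumption}

\begin{assumption}\label{A2}
With respect to a fixed measure, $f(y\mid x;\theta)=\exp\{yx^\top\theta-b(x^\top\theta)\}$, where $0<b''\le C_0$ and $|b'''|\le C_0$ on $\mathbb R$. Also $\|\td\|\le C_0$, and every unit vector $v$ satisfies $E\exp\{(x^\top v)^2/C_0\}\le2$ and $E\{\delta(x^\top v)^2\}\ge C_0^{-1}$.
\end{assumption}

\begin{assumption}\label{A3}
The inputs of the sampler satisfy $K/s\to\infty$, $Ka/n\to0$, $\|\theta_0\|\le C_0$, $\gamma\ge2\|E(xx^\top)\|\sup b''$ and $MT\le n^{C_0}$.
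\end{assumption}

\begin{assumption}\label{A4}
The matrix $\Omega$ is positive semidefinite, its absolute row sums are at most $C_0$, and $\max_i|\Omega_{ii}-1|\to0$. In model $\tau$ and at $\td$, we have $\|\hat J_\obs-J_\obs\|+\|\hat J_\mis-J_\mis\|=o_p(1)$ for nonrandom matrices of norm at most $C_0$ with $J_\obs\succeq C_0^{-1}I$. The score $S=\Pw\{\delta l'(\td)\}$ satisfies $\sqrt n\,d^\top S/(d^\top J_\obs d)^{1/2}\to\mathcal N(0,1)$ in distribution for every nonrandom sequence of unit vectors $d\in\Theta_\tau$.
\end{assumption}

Assumption \ref{A2} covers logistic regression and normal regression with known variance. If $sL=o(n)$ and $a$ is a multiple of $L$, a size $K$ satisfying Assumption \ref{A3} exists. Assumption \ref{A4} is the customary requirement of a central limit theorem and a consistent variance estimator, and it concerns the true model only. Appendix \ref{App:design} verifies the inequality in Assumption \ref{A1} for informative Poisson and stratified simple random samples of units or of clusters of bounded size. It verifies Assumption \ref{A4} for informative Poisson sampling when $s^2=o(n)$.

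The first result needs no lower bound on the coefficients.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, there are constants $\Lambda$ and $C$, depending only on $C_0,b,\gamma,\bar v$, with the following property. If $a\ge\Lambda L$, then with probability tending to one, in all chains and for all $C\log n\le t\le T$,
$$|\kappa_t|\le Cs,\qquad \|\hat\theta_t-\td\|^2+\|\theta_t-\td\|^2\le Csa/n .$$
\end{theorem}

Appendix \ref{App:1} contains the proof. By convexity, $\hat\theta_\MI$ obeys the same error bound. For $a=\Lambda L$, this is the complete-data minimax order $s\log(p/s)/n$ of sparse linear regression \citep{RWY:2011} whenever $\log(p/s)$ is of order $L$.

\begin{theorem}\label{T2}
The constants in Theorem \ref{T1} can be chosen so that, if also $s^2\le C_0n$ and $\beta^2\ge\Lambda a/n$, then
$$\pr(\kappa_t=\tau\text{ in all chains for all }C\log n\le t\le T)\to1 .$$
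\end{theorem}

This is proved in Appendix \ref{App:2}. Thus, with probability tending to one, the completed files coincide with those of a sampler that is told the true model at the end of the burn-in, whatever analysis is later applied to them.

We now state the main theorem. Define the $p\times p$ matrices $G_\obs=E\{\delta\mathcal I(x;\td)\}$, $G_\mis=E\{(1-\delta)\mathcal I(x;\td)\}$ and $G=G_\obs+G_\mis$. Let $H_\obs$ and $H_\mis$ be the $\tau\times\tau$ blocks of the first two, and use the notation \eqref{matrices}. The vector $\tor=\td+H_\obs^{-1}S_\tau$ is the linearization of the estimator computed from the respondents with knowledge of $\tau$.

\begin{theorem}\label{T3}
In addition to the conditions of Theorem \ref{T2}, suppose that Assumption \ref{A4} holds, $s^2=o(n)$, $\bar v>\limsup\|V\|$, and $T\ge C\log n$ for a sufficiently large $C$. Let $d\in\Theta_\tau$ be nonrandom unit vectors such that
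$$d^\top V_\obs d\to\sigma_O^2,\qquad d^\top Vd\to\sigma_W^2,\qquad d^\top(\Sigma-V)d\to\sigma_B^2,$$
as always happens along a subsequence. Then $\hat\theta_\MI$ and $\hat V_\MI$ vanish outside $\tau$ with probability tending to one, and the following statements hold.
\begin{enumerate}
\item[(i)] The conditional law of $\sqrt n\,d^\top(\theta_T-\tor)$ given $D_\obs$ converges weakly to $\mathcal N(0,\sigma_W^2+\sigma_B^2)$, in probability.
\item[(ii)] If $M\to\infty$, then $\sqrt n\,d^\top(\hat\theta_\MI-\tor)\to0$ and $n\,d^\top\hat V_\MI d\to\sigma_W^2+\sigma_B^2$ in probability, while $\sqrt n\,d^\top(\hat\theta_\MI-\td)\to\mathcal N(0,\sigma_O^2)$ in distribution.
\item[(iii)] If $M\ge2$ is fixed, then $\sqrt n\,d^\top(\hat\theta_\MI-\td)$ and $n\,d^\top\hat V_\MI d$ converge jointly in distribution to independent variables distributed as
$$\mathcal N(0,\sigma_O^2+\sigma_B^2/M)\quad\text{and}\quad\sigma_W^2+(1+M^{-1})\sigma_B^2\,\chi^2_{M-1}/(M-1).$$
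\item[(iv)] For fixed or growing $M\ge1$, $d^\top(\hat\theta_\MI-\td)/(d^\top\hat V_{\rm C}d)^{1/2}\to\mathcal N(0,1)$ in distribution.
\end{enumerate}
\end{theorem}

See Appendix \ref{App:3} for the proof. Parts (i) and (ii) show that Rubin's rules recover the center and variance of the limiting law of the parameter draws under the true model. They are the high-dimensional form of Theorem 3 of \citet{GK:2018}.

\begin{remark}
With $a=\Lambda L$, the requirements on the problem are $sL=o(n)$, $\beta\ge\Lambda(L/n)^{1/2}$ and $s=o(\sqrt n)$. When $\log(p/s)$ is of order $L$, the first is necessary for uniformly consistent estimation \citep{RWY:2011}. The order in the second is then necessary for recovering $\tau$, even from complete independent data \citep{Wainwright:2009}. The third, familiar from \citet{Portnoy:1988}, cannot be relaxed to $s=O(\sqrt n)$. Appendix \ref{App:design} gives an informative design under which $\hat\theta_\MI$ then has a nonzero asymptotic bias, even in the linear model.
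\end{remark}

The same limit law holds for the original sampler in its original setting, without the restriction to generalized linear models.

\begin{assumption}\label{A5}
The dimension $p$, the law of $(x,y,\delta)$ and the priors do not depend on $n$, and $G_\obs$ is nonsingular. On a ball $\mathcal U$ centered at $\td$, the first two Bartlett identities hold, and $l$ has three continuous derivatives with norms bounded by $\mu(x,y)\ge1$. The function $\bar\mu(x)=\sup_{\theta\in\mathcal U}\int\mu^4f(y\mid x;\theta)\,dy$ has finite mean. The fits of the full model and of $\tau$ are the roots of their score equations nearest to $\td$. The prior densities are bounded, $\Pi(\tau)>0$, and $\Pi(\cdot\mid\tau)$ is continuous and positive at $\td_\tau$.
\end{assumption}

\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A5} hold, and let Assumption \ref{A4} hold with the full model in place of $\tau$. Run the original sampler from a $\sqrt n$-consistent $\theta_0$, with $T\to\infty$ and $\log(MT)=o(\log n)$. Then, with probability tending to one, $\kappa_t=\tau$ in all chains for all $1\le t\le T$. All conclusions of Theorem \ref{T3} hold.
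\end{theorem}

The proof is in Appendix \ref{App:4}. For either sampler, as $M\to\infty$, Rubin's formula estimates $\Sigma/n$, whereas the asymptotic variance is $V_\obs/n$. The last theorem compares the two.

\begin{theorem}\label{T5}
Let $\lambda_1,\ldots,\lambda_q\in[0,1)$ be the distinct eigenvalues of $F$.
\begin{enumerate}
\item[(i)] We have $\Sigma=V_\obs$ if and only if
\begin{equation}\label{iff}
2J_\mis=J_\obs H_\obs^{-1}H_\mis+H_\mis H_\obs^{-1}J_\obs .
\end{equation}
\item[(ii)] For every $d$,
\begin{equation}\label{bound}
d^\top V_\obs d\le\bigg(\sum_{k=1}^q\frac{1+\lambda_k}{1-\lambda_k}\bigg)\,d^\top\Sigma d .
\end{equation}
\item[(iii)] Consider any fixed normal linear model satisfying Assumption \ref{A2} in which $p=s$, $x$ has full support and $\pr(\delta=1\mid x)$ is bounded away from zero. The supremum of $d^\top V_\obs d/d^\top\Sigma d$ over $d$ and over Poisson designs satisfying Assumptions \ref{A1} and \ref{A4}, for some $C_0$, equals the factor in \eqref{bound}.
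\end{enumerate}
\end{theorem}

Appendix \ref{App:5} gives the proof. Condition \eqref{iff} holds when $J_\obs=cH_\obs$ and $J_\mis=cH_\mis$ with a common design effect $c$. It can fail under informative sampling because observed residuals are related to the weights and imputed residuals are not. The standard normal limit stated after Theorem 3 of \citet{GK:2018} therefore requires \eqref{iff}, in the limit, as an additional hypothesis.

\section{Numerical illustration}\label{sec:5}
Let $y=\td+\epsilon$ with $\td\neq0$ and $\epsilon\sim\mathcal N(0,1)$, and let responses be missing completely at random with probability $\lambda$. Use Poisson sampling with $w_i=N\omega(y_i)/n$, where $\omega$ is bounded away from zero and infinity and $n/N\to0$. The complete-data estimator is then asymptotically normal, and its sandwich variance estimator is consistent. By Appendix \ref{App:design}, $J_\obs=(1-\lambda)E(\omega\epsilon^2)$ and $J_\mis=\lambda E(\omega)$. Since $H=1$ and $F=\lambda$,
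$$\frac{\Sigma}{V_\obs}=\frac{1-\lambda+2\lambda/D}{1+\lambda},\qquad D=\frac{E(\omega\epsilon^2)}{E(\omega)} .$$
Every $D>0$ is possible. Table \ref{table:1} reports the limits given by Theorems \ref{T3} and \ref{T4}.

\begin{table}[ht]
\caption{Limiting coverage (\%) of nominal $95\%$ intervals for $\lambda=0.4$ and $M\to\infty$. The entries are computed from the formula, not simulated.}\label{table:1}
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$D$&$0.5$&$1$&$1.04$&$2$&$5$&$\to\infty$\\
\hline
$\Sigma/V_\obs$&1.571&1.000&0.978&0.714&0.543&0.429\\
Coverage with $\hat V_\MI$&98.6&95.0&94.7&90.2&85.1&80.1\\
Coverage with $\hat V_{\rm C}$&95.0&95.0&95.0&95.0&95.0&95.0\\
\hline
\end{tabular}
\end{center}
\end{table}

In the first simulation of \citet{GK:2018}, the weights are nearly proportional to $e^{-0.2y}$. This corresponds to $D=1.04$, which suggests why no undercoverage was visible there. With several parameters the worst case is more severe: by Theorem \ref{T5}(iii), the least possible coverage tends to zero as $q$ grows.

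\section{Concluding remarks}\label{sec:6}
Model-averaged imputation keeps its oracle property under informative sampling when $p$ is far larger than $n$, and it can be carried out without enumerating models. Valid intervals require \eqref{corr} in place of Rubin's formula unless \eqref{iff} holds. The correction uses the weights and the response indicators, so these should be released with the completed files.

Our high-dimensional results are limited to canonical models with bounded variance function and known dispersion, and the constant $\Lambda$ is not optimized. The theorems describe runs of the stated lengths rather than a stationary distribution. The coverage statements need the lower bound on $\beta$, since oracle limit laws do not hold uniformly near zero \citep{LP:2005}. Missing covariates are not treated.

\appendix
\section*{Appendix}
In Appendices \ref{App:L}--\ref{App:3}, Assumptions \ref{A1}--\ref{A3} hold, $a\ge\Lambda L$ with $\Lambda\ge1$, and $n$ is large. Positive constants $c,C$ depend only on $C_0,b,\gamma,\bar v$, and never on $\Lambda$. Put
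$$\eps=\Lambda^{-1/2},\qquad\alpha=a/n,\qquad\nu=(L/n)^{1/2},\qquad r=\{(s+\log n)/n\}^{1/2},$$
so that $\nu\le\eps\sqrt\alpha$. Let $\psi_\obs(\theta)=\Pw\{\delta b(x^\top\theta)\}$, $\psi_\mis(\theta)=\Pw\{(1-\delta)b(x^\top\theta)\}$ and $\psi=\psi_\obs+\psi_\mis$. Let $\xi_t=\Pw\{(1-\delta)l'(\theta_{t-1})\}$, evaluated at the imputations of iteration $t$. Then
\begin{equation}\label{grad}
\nabla\ell_t(\theta)=S+\xi_t+\nabla\psi_\obs(\td)+\nabla\psi_\mis(\theta_{t-1})-\nabla\psi(\theta).
\end{equation}
For a unit vector $v$ and any $z>0$,
$$E\{\delta b''(x^\top\theta)(x^\top v)^2\}\ge\min_{[-z,z]}b''\cdot\big\{C_0^{-1}-C\,\pr(|x^\top\theta|>z)^{1/2}\big\}.$$
Hence $E\nabla^2\psi_\obs(\theta)\succeq c_RI$ when $\|\theta\|\le R$. In particular $cI\preceq G_\obs\preceq G\preceq CI$. The largest eigenvalue $\lambda$ of $F$ is therefore at most $1-c$, and $\|F^j\|\le C(1-c)^j$.

We compare each chain with a linear process in $\Theta_\tau$ that is driven by the chain's own noise:
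\begin{equation}\label{linear}
v_0=0,\qquad\hat v_t=Fv_{t-1}+H^{-1}(S+\xi_t)_\tau,\qquad v_t=\hat v_t+\zeta_{t,\tau}.
\end{equation}

\begin{lemma}\label{L1}
With probability tending to one, the following hold in all chains and for all $t\le T$.
\begin{enumerate}
\item[(a)] For all $k\le3K$, all $k$-sparse unit vectors $v$ and all $k$-sparse $\theta$ with $\|\theta\|\le n$, we have $|v^\top\{\nabla^2\psi_\obs(\theta)-E\nabla^2\psi_\obs(\theta)\}v|\le C\nu\sqrt k$, and likewise for $\psi_\mis$.
\item[(b)] If $s^2\le C_0n$, then for unit vectors $v\in\Theta_\tau$ the bounds in (a) at $\theta=\td$ improve to $Cr$, and $\Pw(x^\top v)^4\le C$.
\item[(c)] The vectors $S$, $\xi_t$, $\zeta_t$, $v_t$, $\hat v_t$, $G_\mis v_t$ and $G\hat v_t$ have maximum norm at most $C\nu$, and $\|v_t\|+\|\hat v_t\|\le Cr$.
\item[(d)] With $\Gamma(\theta,\kappa)=-\ell_t(\theta)+\alpha|\kappa|$ and $\Delta_t=C\nu^2(1+|\kappa_t\triangle\tau|)$, we have $\Gamma(\hat\theta_t,\kappa_t)\le\min_{\kappa\in\mathcal K_t}\Gamma(\hat\theta_\kappa,\kappa)+\Delta_t$.
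\end{enumerate}
\end{lemma}

Since $\nabla^2\psi(\theta)\preceq\{\sup b''/b''(0)\}\nabla^2\psi(0)$ and $K\nu^2\to0$, part (a) implies that, for $3K$-sparse $v$ and $\theta$ and any fixed $R$,
\begin{equation}\label{rsc}
v^\top\nabla^2\psi(\theta)v\le\gamma\|v\|^2,\qquad v^\top\nabla^2\psi_\obs(\theta)v\ge c_R\|v\|^2\quad\text{if }\|\theta\|\le R .
\end{equation}

\section{Proof of Lemma \ref{L1}}\label{App:L}
(a) For fixed $(\theta,v)$, Assumption \ref{A1} applies to $\delta b''(x^\top\theta)(x^\top v)^2$ with $\sigma,R\le C$. The pairs in question have a net of mesh $(np)^{-2}$ with at most $e^{CkL}$ points. Take $z$ to be a large multiple of $kL$, which is $o(n)$, and sum the failure probabilities over the net and over $k$. The deviation is Lipschitz in $(\theta,v)$ with constant $C(\Pw+E)(1+\|x\|^3)=O_p(p^{3/2})$, so the bound extends from the net. The same argument applies to $\psi_\mis$.

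(b) Use a $1/4$-net of the unit sphere of $\Theta_\tau$, with at most $9^s$ points, and take $z=Cnr^2$. This gives the first claim. For the second, $\pi_i\le C_0n/N$ and the sub-Gaussian tail of $\|x_\tau\|$ show that $\max_{i\in A}\|x_{i,\tau}\|^2\le Cnr^2$ with probability tending to one. The function $h=(x^\top v)^41\{\|x_\tau\|^2\le Cnr^2\}$ satisfies
$$Eh^k\le(Cnr^2)^{k-2}E(x^\top v)^{2k+4}\le C'k!(C'nr^2)^{k-2}.$$
Thus $\Pw h\le C(1+r+nr^4)\le C$ on the net. This extends to the sphere because $\{\Pw(x^\top v)^4\}^{1/4}$ is a seminorm.

(c) Because $b''\le C_0$, imputed residuals are sub-Gaussian with variance proxy $C_0$, whatever $\theta_{t-1}$ is. On the event in (a), which depends only on $D_\obs$, it follows that $h^\top\xi_t$ is conditionally centered and sub-Gaussian with proxy $C\|h\|^2/n$ for every $3K$-sparse $h$. The cap gives the same property for $\zeta_t$.

Now fix $h\in\mathbb R^p$ and unroll \eqref{linear}. Each of $h^\top v_t$ and $h^\top\hat v_t$ is a sum of two terms. The first is $\tilde h^\top S$ for a nonrandom $\tilde h$ with $\|\tilde h\|\le C\|h\|$. It has mean zero since $y$ and $\delta$ are independent given $x$, and Assumption \ref{A1} applies to it. The second is a sum of martingale differences with total proxy at most $C\|h\|^2n^{-1}\sum_j(1-c)^{2j}$. So for $z\le n$ each sum exceeds $C\|h\|\sqrt{z/n}$ in absolute value with probability at most $Ce^{-z}$. Take $z=CL$ for the coordinate vectors and for the rows of $G$ and $G_\mis$, whose norms are bounded. Take $z=Cnr^2$ for a net of the unit sphere of $\Theta_\tau$. A union bound, using $MT\le n^{C_0}$, gives (c).

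(d) A model $\kappa$ for which $n\Gamma$ exceeds its minimum by $L(|\kappa\triangle\tau|+C_0+1)$ has probability at most $\exp\{-L(|\kappa\triangle\tau|+C_0+1)\}$. The sum over all $\kappa$ is at most $n^{-C_0-1}(1+e^{-L})^p\le3n^{-C_0-1}$. A union bound finishes the proof.

\section{Proof of Theorem \ref{T1}}\label{App:1}
We work on the event of Lemma \ref{L1}. Let $Q_1(e)$ be the remainder of the first-order Taylor expansion of $\psi_\obs(\td+e)$ about $\td$. Let $P_1(e)$ be that of $\psi_\mis(\td+e)$ about $\theta_{t-1}$. By \eqref{grad},
\begin{equation}\label{dec}
-\ell_t(\td+e)=\text{constant}+Q_1(e)+P_1(e)-(S+\xi_t)^\top e .
\end{equation}
If $\td+e$ is $K$-sparse, then $P_1(e)\ge0$, $|(S+\xi_t)^\top e|=o(1)\|e\|$, and $Q_1(e)\ge c\min(\|e\|^2,\|e\|)$ by \eqref{rsc} and convexity. Hence $\hat\theta_\kappa$ exists and is unique whenever $|\kappa|\le K$.

We first show that, for all $|\kappa|\le K$ and $\theta\in\Theta_\kappa$,
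\begin{equation}\label{prox}
\Gamma(\hat\theta_t,\kappa_t)\le\Gamma(\theta,\kappa)+\tfrac\gamma2\|\theta-\check\theta\|^2+\Delta_t .
\end{equation}
On $K$-sparse vectors, the quadratic $-\ell_t(\check\theta)-\nabla\ell_t(\check\theta)^\top(\theta-\check\theta)+\frac\gamma2\|\theta-\check\theta\|^2$ lies between $-\ell_t(\theta)$ and $-\ell_t(\theta)+\frac\gamma2\|\theta-\check\theta\|^2$, by \eqref{rsc} and concavity of $\ell_t$. Its minimum over $|\kappa|$-sparse vectors is attained on the $|\kappa|$ highest-ranked coordinates of step (b). That model belongs to $\mathcal K_t$, so \eqref{prox} follows from Lemma \ref{L1}(d).

The next lemma is the contraction step. It will be used twice, with different centers $\bar\theta$. It exploits the view of EM as a proximal algorithm \citep{CH:2000}.

\begin{lemma}\label{L2}
Let $\bar\theta\in\Theta_\tau$ and $\theta'\in\Theta_{\kappa_{t-1}}$, and suppose that $\|\theta'\|+\|\check\theta\|\le C$. Put $e'=\theta'-\bar\theta$, $\hat e=\hat\theta_t-\bar\theta$ and $U=\tau\cup\kappa_{t-1}\cup\kappa_t$. On the ball $\{e\in\Theta_U:\|e\|\le\max(\|e'\|,\|\hat e\|)\}$, let $Q$ be a convex function with $Q(0)=0$, and let $Q$ and $P$ satisfy
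$$Q(e)\ge c\|e\|^2,\quad|Q(e+h)-Q(e)|\le C\|h\|(\|e\|+\|h\|),\quad0\le P(e)\le C\|e-e'\|^2 .$$
Write $\Phi(e,\kappa)=Q(e)+\alpha|\kappa\setminus\tau|$ and $\Phi'=\Phi(e',\kappa_{t-1})$. Suppose there are numbers $\Gamma_0$ and $\chi\ge\nu^2$ such that, for all $\kappa\subset U$ and all $e$ in the ball with $\bar\theta+e\in\Theta_\kappa$,
\begin{equation}\label{hyp}
|-\ell_t(\bar\theta+e)-\Gamma_0-Q(e)-P(e)|+\alpha|\tau\setminus\kappa|\le C\eps\{\Phi(e,\kappa)+\Phi'\}+\chi .
\end{equation}
Then, for small $\eps$, we have $\Phi(\hat e,\kappa_t)\le\rho\Phi'+C\chi$, where $\rho<1$ does not depend on $\eps$ or $n$.
\end{lemma}

\noindent{\it Proof.} By \eqref{rsc}, $-\ell_t(\check\theta)\le-\ell_t(\theta')-c\|\check\theta-\theta'\|^2$. Put $\varpi=c/(c+\gamma)$. Average \eqref{prox} at $(\check\theta,\kappa_{t-1})$ and at $(\bar\theta+z,\kappa)$, with weights $1-\varpi$ and $\varpi$. Since $\frac12\|\bar\theta+z-\check\theta\|^2\le\|z-e'\|^2+\|\check\theta-\theta'\|^2$, the terms in $\|\check\theta-\theta'\|^2$ cancel and
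\begin{equation}\label{mix}
\Gamma(\hat\theta_t,\kappa_t)\le(1-\varpi)\Gamma(\theta',\kappa_{t-1})+\varpi\{\Gamma(\bar\theta+z,\kappa)+\gamma\|z-e'\|^2\}+\Delta_t .
\end{equation}
Choose $C_1$ with $P(z)+\gamma\|z-e'\|^2\le C_1\|z-e'\|^2$. We construct $\kappa\subset U$ with $|\kappa|\le K$, and $z$ with $\|z\|\le\|e'\|$ and $\bar\theta+z\in\Theta_\kappa$, such that
\begin{equation}\label{gain}
\Phi(z,\kappa)+C_1\|z-e'\|^2\le(1-c_1)\Phi'
\end{equation}
for a constant $c_1>0$.

If $C_1\|e'\|^2\le\Phi'/2$, take $z=0$ and $\kappa=\tau$. Otherwise $Q(e')\ge c\Phi'$. In that case, let $E_0=\emptyset$ if $|\tau\cup\kappa_{t-1}|\le K$. If not, let $E_0$ index the $s$ entries of $e'$ in $\kappa_{t-1}\setminus\tau$ that are smallest in absolute value. Either way $\|e'_{E_0}\|^2\le s\|e'\|^2/(K-s)=o(1)\|e'\|^2$. Take $\kappa=(\tau\cup\kappa_{t-1})\setminus E_0$ and $z=(1-\eta)(e'-e'_{E_0})$. For a small constant $\eta>0$,
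$$Q(z)+C_1\|z-e'\|^2\le(1-\eta)Q(e')+\{2C_1\eta^2+o(1)\}\|e'\|^2\le(1-\eta/2)Q(e').$$
Since $|\kappa\setminus\tau|\le|\kappa_{t-1}\setminus\tau|$, this proves \eqref{gain}.

Finally, use $|\kappa|=s+|\kappa\setminus\tau|-|\tau\setminus\kappa|$ and apply \eqref{hyp} to the three values of $\Gamma$ in \eqref{mix}. We have $P(e')=0$ and $P(\hat e)\ge0$. Also $\Delta_t\le C\eps\{\Phi(\hat e,\kappa_t)+\Phi'\}+C\chi$, by \eqref{hyp} and $\nu^2\le\eps^2\alpha$. Therefore $(1-C\eps)\Phi(\hat e,\kappa_t)\le(1-\varpi c_1+C\eps)\Phi'+C\chi$. \hfill$\Box$

\medskip
To prove the theorem, let $u_t=\theta_t-\td$ and $\Phi_t=Q_1(u_t)+\alpha|\kappa_t\setminus\tau|$. Then $\Phi_0\le C_2$ for a constant $C_2\ge1$. Suppose that $\Phi_{t-1}\le C_2$, so that $\|u_{t-1}\|\le C$. Both $\theta=\check\theta$ and $\theta=\hat\theta_t$ satisfy $\ell_t(\theta)\ge\ell_t(\theta_{t-1})-o(1)$, the latter by \eqref{prox} at $(\check\theta,\kappa_{t-1})$ and $K\alpha\to0$. By \eqref{dec},
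$$Q_1(\theta-\td)\le C_2+o(1)(1+\|\theta-\td\|).$$
Thus $\check\theta$ and $\hat\theta_t$ lie in a ball of fixed radius.

Apply Lemma \ref{L2} with $\bar\theta=\td$, $\theta'=\theta_{t-1}$, $Q=Q_1$ and $P=P_1$. The conditions on $Q$ and $P$ follow from \eqref{rsc}. Condition \eqref{hyp} holds with $\chi=C\alpha s$, because
$$|(S+\xi_t)^\top e|\le C\nu(s+|\kappa\setminus\tau|)^{1/2}\|e\|\le C\eps\{\Phi(e,\kappa)+\alpha s\}.$$
Step (c) adds a vector with $\|\zeta_t\|^2\le C\nu^2|\kappa_t|\le C\eps^2\{\Phi(\hat e,\kappa_t)+\alpha s\}$. Hence
$$\Phi_t\le(1+C\eps)\rho\,\Phi_{t-1}+C\alpha s .$$
Choose $\Lambda$ so large that $(1+C\eps)\rho\le(1+\rho)/2$. Since $\alpha s\to0$, we get $\Phi_t\le C_2$, and the recursion holds for every $t$ by induction. As $\alpha s\ge1/n$, it gives $\Phi_t\le C\alpha s$ for $t\ge C\log n$. This bounds $|\kappa_t|$, $\|u_t\|$ and $\|\zeta_t\|$ as required.

\section{Proof of Theorem \ref{T2}}\label{App:2}
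The fluctuations of $\theta_t$ within $\Theta_\tau$ have squared norm of order $s/n$, which may far exceed the penalty $\alpha$. We remove them by centering at $\bar\theta=\td+\hat v_t$. Let $t-1$ be past the burn-in of Theorem \ref{T1}, and put $e_t=\theta_t-\td-v_t$. Then $|U|\le Cs$, and all points at which we expand $\ell_t$ are within $o(1)$ of $\td$. The expected Hessians are Lipschitz in $\theta$. So by Lemma \ref{L1}(a), the $U\times U$ blocks of $\nabla^2\psi$ and $\nabla^2\psi_\mis$ at these points are within $o(1)$ of those of $G$ and $G_\mis$.

For $v\in\Theta_\tau$ and $h\in\Theta_U$, Lemma \ref{L1}(a,b) and the Cauchy--Schwarz inequality give
$$|h^\top\{\nabla\psi(\td+v)-\nabla\psi(\td)-\nabla^2\psi(\td)v\}|\le C\,\Pw\{|x^\top h|(x^\top v)^2\}\le C\|h\|\|v\|^2,$$
and the same holds for $\psi_\mis$. In \eqref{grad}, expand $\nabla\psi(\td+\hat v_t)$ and $\nabla\psi_\mis(\td+v_{t-1})$ in this way. Write $\nabla\psi_\mis(\theta_{t-1})-\nabla\psi_\mis(\td+v_{t-1})$ as an integrated Hessian times $e_{t-1}$. For $h\in\Theta_U$ we obtain
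\begin{equation}\label{expand}
h^\top\nabla\ell_t(\bar\theta)=h^\top g_t+h^\top G_\mis e_{t-1}+\|h\|\big\{o(1)\|e_{t-1}\|+O(r^2+r\nu\sqrt s)\big\},
\end{equation}
where $g_t=S+\xi_t+G_\mis v_{t-1}-G\hat v_t$. By \eqref{linear}, $g_t$ vanishes on $\tau$, and by Lemma \ref{L1}(c), $\|g_t\|_\infty\le C\nu$. The condition $s^2\le C_0n$ gives $r^2+r\nu\sqrt s\le C\nu$. If $h\in\Theta_\tau$, the term $r\nu\sqrt s$ can be omitted, by Lemma \ref{L1}(b).

Let $v$ be one of $v_{t-1},\hat v_t,v_t$. Then $\|v\|_\infty\le C\nu\le C\eps^2\beta\le\beta/2$. If $\td+v+e\in\Theta_\kappa$, it follows that $|e_j|\ge\beta/2$ for $j\in\tau\setminus\kappa$, and so
\begin{equation}\label{missed}
\alpha|\tau\setminus\kappa|\le4\eps^2\|e\|^2 .
\end{equation}
Let $\theta'$ be the restriction of $\bar\theta+e_{t-1}=\theta_{t-1}+\hat v_t-v_{t-1}$ to $\kappa_{t-1}$, and let $e'=\theta'-\bar\theta$. The restriction changes only coordinates in $\tau\setminus\kappa_{t-1}$, each by at most $C\nu$. By \eqref{missed},
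\begin{equation}\label{shift}
\|e'-e_{t-1}\|\le C\eps^2\|e_{t-1}\| .
\end{equation}

Take $Q(e)=e^\top G_\obs e/2$ and $P(e)=(e-e')^\top G_\mis(e-e')/2$. Up to a constant, $Q(e)+P(e)=e^\top Ge/2-e^\top G_\mis e'$. Expand $\ell_t$ to second order at $\bar\theta$ and use \eqref{expand}--\eqref{shift}. The left side of \eqref{hyp} is then at most
$$C\nu(1+|\kappa\setminus\tau|^{1/2})\|e\|+C\eps(\|e\|^2+\|e'\|^2)\le C\eps\{\Phi(e,\kappa)+\Phi'\}+C\eps\alpha .$$
Thus Lemma \ref{L2} applies with $\chi=C\eps\alpha$.

The part of $\zeta_t$ on $\tau$ is included in $v_t$. Hence $e_t-\hat e$ is the restriction of $\zeta_t$ to $\kappa_t\setminus\tau$, and its squared norm is at most $C\eps^2\Phi(\hat e,\kappa_t)$. Together with \eqref{shift}, this gives
$$\Phi(e_t,\kappa_t)\le(1+C\eps)\rho\,\Phi(e_{t-1},\kappa_{t-1})+C\eps\alpha .$$
Since $\eps\alpha\ge\nu^2\ge1/n$, after $C\log n$ further iterations we have $\Phi(e_t,\kappa_t)\le C\eps\alpha$. By the definition of $\Phi$ and \eqref{missed}, $|\kappa_t\triangle\tau|\le C\eps$. For large $\Lambda$, this integer is zero.

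\section{Proof of Theorem \ref{T3}}\label{App:3}
The assertion about the coordinates outside $\tau$ follows from Theorem \ref{T2}.

{\it Step 1: linearization.} Once $\kappa_{t-1}=\kappa_t=\tau$, we have $e_t=\hat\theta_t-\bar\theta\in\Theta_\tau$, and $\nabla\ell_t(\hat\theta_t)$ vanishes on $\tau$. Therefore $e_t^\top\nabla\ell_t(\bar\theta)=\{1+o(1)\}\|e_t\|_H^2$, where $\|e\|_H^2=e^\top He$. Taking $h=e_t$ in \eqref{expand} gives
$$\|e_t\|_H\le\{\lambda+o(1)\}\|e_{t-1}\|_H+Cr^2 .$$
Thus $\|e_T\|\le Cr^2=o(n^{-1/2})$. Unroll \eqref{linear} and use $\sum_{j\ge0}F^jH^{-1}=H_\obs^{-1}$. Uniformly over the chains,
\begin{equation}\label{lin}
\sqrt n\,d^\top(\hat\theta_T-\tor)=X+o_p(1),\quad
X=\sqrt n\,d^\top\bigg(\sum_{j=0}^{T-1}F^jH^{-1}\xi_{T-j,\tau}+\sum_{j=1}^{T-1}F^j\zeta_{T-j,\tau}\bigg).
\end{equation}

{\it Step 2: the sandwich.} All matrices in this step are taken in model $\tau$. Let $E_{t-1}$ denote expectation given $D_\obs$ and the first $t-1$ iterations. Put $z_i=(nw_i/N)l_i'(\td)$ for respondents and $z_i=(nw_i/N)l_i'(\theta_{t-1})$ for imputed units. Let $\tilde J_t=n^{-1}\sum_{i,j}\Omega_{ij}z_iz_j^\top$. Conditionally, the respondent terms are constant, and the imputed terms are independent and centered. Hence
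$$E_{t-1}\tilde J_t=\hat J_\obs(\td)+\hat J_\mis(\theta_{t-1})+o(\|\hat J_\mis(\theta_{t-1})\|).$$
Apply the Efron--Stein inequality to each entry, comparing with the value at $z_i=0$. The bound on the row sums of $\Omega$ gives, in the Frobenius norm,
\begin{equation}\label{ES}
E_{t-1}\|\tilde J_t-E_{t-1}\tilde J_t\|_{\rm F}^2\le\frac C{n^2}\sum_iE_{t-1}\Big(\sum_j|\Omega_{ij}|\|z_i\|\|z_j\|\Big)^2\le\frac C{n^2}\sum_iE_{t-1}\|z_i\|^4 .
\end{equation}
With $\epsilon=y-b'(x^\top\td)$, the right side is at most $Cn^{-1}\Pw\{(1+\delta\epsilon^4)\|x_\tau\|^4\}$. This quantity depends only on $D_\obs$ and is $O_p(s^2/n)=o_p(1)$.

Now let $t$ be past the burn-in. Evaluating all the scores at $\hat\theta_t$ changes the matrix with rows $n^{-1/2}z_i^\top$ by at most $C(\|\hat\theta_t-\td\|+\|\theta_{t-1}-\td\|)=o(1)$ in operator norm. This follows from the fourth-moment bound in Lemma \ref{L1}(b). Since $0\preceq\Omega\preceq C_0I$, we get $\|\hat J-\tilde J_t\|\le o(1)(1+\|\tilde J_t\|)$. The same argument applies to $\hat J_\obs$. The fourth-moment bound also makes $\hat J_\mis$, $\hat H_\obs$ and $\hat H_\mis$ Lipschitz on $\Theta_\tau$. So these four matrices are consistent at $\hat\theta_t$ and $\theta_{t-1}$, and
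\begin{equation}\label{Vcons}
\|n\hat V_t-V\|\le o_p(1)+C\|\tilde J_t-E_{t-1}\tilde J_t\|,
\end{equation}
all uniformly over the chains. By \eqref{ES} and Markov's inequality given $D_\obs$, $\|nW-V\|=o_p(1)$ for any $M$. Moreover, in a given chain and for fixed $j$, the cap is inactive at iteration $T-j$ with probability tending to one.

{\it Step 3: limits.} Given $D_\obs$, the copies of $X$ in the $M$ chains are independent, identically distributed and centered. Their fourth moment is $O_p(1)$, by Minkowski's inequality and $\|F^j\|\le C(1-c)^j$.

Fix $j$ and a bounded nonrandom $h\in\Theta_\tau$, and condition on all earlier draws. The variance of $\sqrt n\,h^\top\xi_{T-j}$ is $h^\top J_\mis h+o_p(1)$. The fourth moments of its independent summands add up to $O_p(1/n)$. Its characteristic function therefore differs by $o_p(1)$ from that of $\mathcal N(0,h^\top J_\mis h)$. By \eqref{Vcons}, the same holds for $\sqrt n\,h^\top\zeta_{T-j}$, with $V$ in place of $J_\mis$.

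Truncate the sums in \eqref{lin} at a fixed $j$, take conditional expectations backward in time, and then remove the truncation using the geometric bound. It follows that, given $D_\obs$, $X$ is asymptotically centered normal with variance
$$\sum_{j\ge0}d^\top F^jH^{-1}J_\mis H^{-1}(F^j)^\top d+\sum_{j\ge1}d^\top F^jV(F^j)^\top d=d^\top(\Sigma-V)d\to\sigma_B^2 .$$
The fourth-moment bound also gives ${\rm var}(X\mid D_\obs)\to\sigma_B^2$ in probability. Including the term $\sqrt n\,d^\top\zeta_T$ in the same argument proves (i).

The variable $\sqrt n\,d^\top(\tor-\td)$ is a function of $D_\obs$, and it tends to $\mathcal N(0,\sigma_O^2)$ by Assumption \ref{A4}. If $M\to\infty$, Chebyshev's inequality shows that the copies of $X$ have sample mean $o_p(1)$ and sample variance $\sigma_B^2+o_p(1)$. This proves (ii). For fixed $M$, the variables $\sqrt n\,d^\top(\hat\theta^{(m)}-\td)$ converge jointly to $\sigma_OZ_0+\sigma_BZ_m$, where $Z_0,\ldots,Z_M$ are independent standard normal. This proves (iii).

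The maps \eqref{matrices} are uniformly continuous in operator norm on bounded sets of positive semidefinite matrices with $H_\obs\succeq cI$. By Step 2, $n\,d^\top\hat V_{\rm C}d=\sigma_O^2+\sigma_B^2/M+o_p(1)$. Since $\sigma_O>0$, (iv) follows by passing to subsequences along which $M$ is constant or diverges.

\section{Proof of Theorem \ref{T4}}\label{App:4}
If $Eh^4<\infty$, then $\Pw h-Eh=O_p(n^{-1/2})$. To see this, apply Assumption \ref{A1} to $h$ truncated at $n^{1/4}$, and Markov's inequality to the remainder. Hence, in the full model at $\td$, the quantities $S$, $\hat H_\obs-G_\obs$ and $\hat H_\mis-G_\mis$ are $O_p(n^{-1/2})$. So is $\theta_0-\td$, and $\Pw(\delta\mu^4+\bar\mu)=O_p(1)$. Restrict $D_\obs$ to an event, of probability arbitrarily close to one, on which these bounds hold with fixed constants and the errors in Assumption \ref{A4} are $o(1)$. Differentiating $l'(l')^\top f$ shows that $\mathcal I(x;\cdot)$ is Lipschitz on $\mathcal U$ with constant $C\bar\mu(x)$.

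Choose $\eta_n$ with $\log(MT)=o(\eta_n^2)$ and $\eta_n^2=o(\log n)$. Put $u_t=\theta_t-\td$, and suppose that $\|u_{t-1}\|=O(\eta_nn^{-1/2})$. Outside an event of conditional probability $O(n^{-1/2}+e^{-c\eta_n^2})$, the completed sample has the following properties:
\begin{itemize}
\item $\Pw\mu^2=O(1)$;
\item $\tilde J_t$ and $\Pw\{(1-\delta)l''(\theta_{t-1})\}$, taken in the full model, are within $n^{-1/4}$ of their conditional means;
\item $\|\xi_t\|\le\eta_nn^{-1/2}$.
\end{itemize}
The first two follow from Chebyshev's inequality and \eqref{ES}. The third follows from the Fuk--Nagaev inequality \citep{Nagaev:1979}: for independent centered $Y_i$ and $z>0$,
$$\pr\Big(\sum Y_i\ge z\Big)\le Cz^{-4}\sum EY_i^4+\exp\Big(-cz^2\Big/\sum EY_i^2\Big).$$

Taylor's theorem now gives $\nabla^2\ell_t(\theta)=-G+O(n^{-1/4})$ for $\|\theta-\td\|\le n^{-1/4}$, and
$$\nabla\ell_t(\td)=S+\xi_t+G_\mis u_{t-1}+O(\eta_nn^{-3/4}).$$
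The full model and $\tau$ therefore each have a unique root in this ball. Both roots are within $O(\eta_nn^{-1/2})$ of $\td$, and
\begin{equation}\label{rec}
\hat\theta_\tau-\td=H^{-1}(G_\mis u_{t-1}+S+\xi_t)_\tau+O(\eta_nn^{-3/4}).
\end{equation}
The perturbation argument of Step 2 above applies with $\Pw\mu^2=O(1)$ in place of Lemma \ref{L1}(b). It shows that $n\hat V_\tau=V+o(1)$, and that the eigenvalues of $n\tilde V$ are bounded away from zero and infinity.

It follows that the weight \eqref{GK} of $\tau$ is at least $cn^{(p-s)/2}e^{-C\eta_n^2}$. A strict superset of $\tau$ has weight at most $Cn^{(p-s-1)/2}$, and every other model has weight at most $Cn^{p/2}e^{-cn}$. So $\kappa_t=\tau$ except with probability $n^{-1/2+o(1)}$. Then $\|\zeta_t\|\le\eta_nn^{-1/2}$ except with probability $Ce^{-c\eta_n^2}$.

By \eqref{rec}, $\|u_1\|_H\le C\eta_nn^{-1/2}$ and $\|u_t\|_H\le\lambda\|u_{t-1}\|_H+C\eta_nn^{-1/2}$ for $t\ge2$. For large $n$, this $C$ does not depend on the constant in the induction hypothesis, so the induction closes. The total failure probability is at most $MT(n^{-1/2+o(1)}+Ce^{-c\eta_n^2})\to0$.

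Iterating \eqref{rec} gives \eqref{lin}. The four matrices used in \eqref{corr} are consistent as in Step 2. In the definition of $X$, replace $\xi_t$ or $\zeta_t$ by zero if a failure has occurred in its chain before it is drawn. The modified variables are martingale differences with conditional fourth moments $O(n^{-2})$, so Step 3 applies without change.

\section{Proof of Theorem \ref{T5}}\label{App:5}
(i) The matrix $\Sigma$ is the unique solution of $H\Sigma H-H_\mis\Sigma H_\mis=J_\obs+2J_\mis$. Substituting $V_\obs$ for $\Sigma$ turns the left side into $J_\obs+J_\obs H_\obs^{-1}H_\mis+H_\mis H_\obs^{-1}J_\obs$. This gives \eqref{iff}.

(ii) The matrix $\Sigma$ is increasing in $J_\mis$, so we may take $J_\mis=0$. Both sides of \eqref{bound} are then linear in $J_\obs$, so we may take $H^{-1}J_\obs H^{-1}=gg^\top$. Since $F$ is diagonalizable, $g=\sum_kg_k$ with $Fg_k=\lambda_kg_k$. Define
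$$\varphi(z)=\sum_{j\ge0}(d^\top F^jg)z^j=\sum_{k=1}^q\frac{d^\top g_k}{1-\lambda_kz}.$$
Then $d^\top V_\obs d=\varphi(1)^2$. By Parseval's identity, $d^\top\Sigma d$ is the mean of $|\varphi|^2$ over the unit circle. The span of the functions $(1-\lambda_kz)^{-1}$ has the classical Takenaka--Malmquist orthonormal basis \citep{Garcia:2016},
$$\varphi_k(z)=\frac{(1-\lambda_k^2)^{1/2}}{1-\lambda_kz}\prod_{j<k}\frac{z-\lambda_j}{1-\lambda_jz},\qquad k=1,\ldots,q .$$
We have $\varphi_k(1)^2=(1+\lambda_k)/(1-\lambda_k)$. Expanding $\varphi$ in this basis and applying the Cauchy--Schwarz inequality gives \eqref{bound}, with equality for $\varphi=\sum_k\varphi_k(1)\varphi_k$.

(iii) Choose $x_0$ such that $g=H^{-1}x_0$ has every $g_k\ne0$. The $g_k$ are linearly independent, so some $d$ attains equality when $J_\obs=x_0x_0^\top$ and $J_\mis=0$. In \eqref{poisson} below, take
$$\omega=1+R'\,1\{\|x-x_0\|\le1/R,\ |\epsilon|>R\}.$$
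Let $R'\to\infty$ and then $R\to\infty$. After a common rescaling, $(J_\obs,J_\mis)$ tends to $(x_0x_0^\top,0)$, because $\epsilon^2>R^2$ on the heavily weighted set. The ratio $d^\top V_\obs d/d^\top\Sigma d$ is invariant under this rescaling and continuous at the limit, which proves (iii).

\section{Sampling designs and the condition on $s$}\label{App:design}
{\it The inequality in Assumption \ref{A1}.} Let $w_i\le C_0N/n$. Suppose that, given the population, the units can be split into a bounded number $k$ of groups, within each of which the inclusion indicators $I_i$ are negatively associated. Poisson and stratified simple random sampling have $k=1$ \citep{JP:1983}. When such a design selects clusters of size at most $k$, put the units of each cluster in different groups. The probabilities, strata and clusters may all depend on the responses. The use of negative association for survey tail bounds is known; see \citet{BC:2019}.

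By splitting $h$ into its positive and negative parts, we may assume $h\ge0$. Let $E_*$ denote design expectation, and let $Z=N^{-1}\sum_{i=1}^N(I_iw_i-1)h_i$. Use Jensen's inequality across groups and negative association within groups. Since every factor below is at least one and $E_*|I_iw_i-1|^j\le w_i^{j-1}$,
$$E_*e^{uZ}\le\prod_{i=1}^NE_*e^{ku(I_iw_i-1)h_i/N}\le\prod_{i=1}^N\bigg\{1+\frac1N\sum_{j\ge2}\frac{|kuh_i|^j}{j!}\Big(\frac{C_0}n\Big)^{j-1}\bigg\}.$$
The factors on the right are independent under the population model. Hence $Ee^{uZ}\le\exp\{C_0k^2u^2\sigma^2/(n-C_0kR|u|)\}$ for $|u|<n/(C_0kR)$, and Chernoff's bound gives the required tail for $Z$. Bernstein's inequality handles $N^{-1}\sum_{i=1}^Nh_i-Eh$, because $N\ge n/C_0$. The inequality in Assumption \ref{A1} follows, with a larger constant.

{\it Assumption \ref{A4}.} Under Assumption \ref{A2}, consider Poisson sampling with $w_i=N\omega(x_i,y_i)/n$, where $\omega$ is bounded away from zero and infinity and $n/N\to0$. Then $\Omega={\rm diag}(1-\pi_i)$. With $\epsilon=y-b'(x^\top\td)$, put
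\begin{equation}\label{poisson}
J_\obs=E(\omega\delta\epsilon^2x_\tau x_\tau^\top),\qquad J_\mis=E\{\omega(1-\delta)b''(x^\top\td)x_\tau x_\tau^\top\}.
\end{equation}
These matrices are bounded, and $J_\obs\succeq cH_\obs$. Their estimators are sums of $N$ independent terms, with bias $O(n/N)$ in operator norm and total entrywise variance $O(s^2/n)$. The fourth moments of the independent summands of $\sqrt n\,d^\top S$ add up to $O(1/n)$, so Lyapunov's theorem applies. Thus Assumption \ref{A4} holds if $s^2=o(n)$.

{\it Failure at $s=\lfloor\sqrt n\rfloor$.} Take the normal linear model with $p=s=\lfloor\sqrt n\rfloor$ and all $\td_j=s^{-1/2}$. Let the first covariate be one and the others independent standard normal. Let every unit respond, and use the Poisson design above with $\omega=\omega(\epsilon)$ and $E(\omega\epsilon)\ne0$.

Theorem \ref{T2} applies with $a=\Lambda L$, so $\hat\theta_\MI-\td=\hat H^{-1}S$ with probability tending to one. Since $\|\hat H-I\|+\|S\|=O_p(n^{-1/4})$, this equals $S-(\hat H-I)S+o_p(n^{-1/2})$. The first coordinate of $(\hat H-I)S$ is
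$$N^{-2}\sum_{i,j=1}^N(I_iw_ix_i-Ex)^\top I_jw_j\epsilon_jx_j .$$
The diagonal terms have total mean $sE(\omega\epsilon)/n$ and variance $O(s^2/n^3)$. The remaining terms have mean zero and total variance $O(s/n^2)$. Therefore the first coordinate of $\sqrt n(\hat\theta_\MI-\td)$ converges in distribution to $\mathcal N\{-E(\omega\epsilon),E(\omega\epsilon^2)\}$, which is not centered.

\end{document}
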